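# Random Deletion and Inference of Every Order in Nearly Saturated Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Gregory and Lahiri [*Ann. Statist.* **47** (2019)] obtained accuracy $O_p(n^{-1})$ for a perturbation bootstrap of the Adaptive Lasso, assuming iid errors and fewer than $\sqrt n$ active covariates. We ask how large the active model can be before higher order accuracy is lost, and we let every error have its own unknown distribution. Suppose that the design survives the deletion of slightly more than $\sqrt n$ randomly chosen observations. We show, under moment conditions on the responses, that for every $A$ a small random monotone perturbation of the studentized estimator is standard Normal up to an error $O(n^{-A})$. No bound on the leverages is needed. For Gaussian designs this allows $n-n^{1/2+c}$ active covariates, whereas with $n-o(\sqrt n)$ of them even first order correctness is impossible. For fixed effects on a random network with $\ell$ nodes, the optimal coverage error drops from more than $n^{-1/2}$ to less than every power of $n$ as the mean degree crosses $\frac12\log\ell$. The perturbation has size $n^{-c/A}$, and we prove that this dependence on $A$ is unavoidable.

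## 1 Introduction

We work with the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with non-random $x_i\in\mathbb R^p$. The errors are independent and have mean zero. They need not be identically distributed, symmetric or continuous. Write $\mathcal A=\{j:\beta_j\ne0\}$ and $p_0=|\mathcal A|$. Given an initial estimator $\tilde\beta$, the Adaptive Lasso (Alasso) of Zou (2006) minimizes
$$\sum_i(y_i-x_i't)^2+\lambda_n\sum_j|\tilde\beta_j|^{-\gamma}|t_j|. \tag{1.2}$$

Das, Gregory and Lahiri (2019), hereafter DGL, proved that a modified perturbation bootstrap is second order correct for studentized Alasso estimators. After a bias correction, its error is $O_p(n^{-1})$ when $p\le n$. They assume iid errors and $p_0=o(n^{1/2}(\log n)^{-3/2})$. They remark that $p_0=O(n)$ looks as if it should suffice, and they trace the stronger restriction to the studentization.

Their bias corrected estimator is the least squares estimator in the selected model. Once selection succeeds, the question behind their remark therefore concerns the active design alone: *which designs permit higher order accurate inference, and of what order?* The usual tools do not answer it. When $p_0$ is comparable to $n$, the residuals do not estimate the errors. When the error laws differ, each is observed only once.

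Our answer is in terms of random deletion. Let $\delta$ be the largest weight that the standardized estimator gives to one observation, so that typically $\delta\approx n^{-1/2}$. Delete each observation independently with a probability slightly larger than $\delta$. If the design is likely to survive this, then *every* polynomial order of accuracy is attainable, by intervals that agree with the oracle Normal interval to first order (Theorem 5.1).

The criterion covers designs with small leverages, such as those of DGL. It also covers designs in which all leverages tend to one, and designs with many leverages equal to one. Its deletion rate cannot be lowered by any power of $n$. It locates two sharp transitions (Theorem 5.2).

- For Gaussian designs, every order is attainable when $p_0\le n-n^{1/2+c}$. Not even first order correctness is attainable when $n-p_0=o(\sqrt n)$. So $\sqrt n$ is the number of degrees of freedom that must be left over.
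- For fixed effects on a random network with $\ell$ nodes and mean degree $c\log\ell$, every order is attainable when $c>1/2$. The coverage error is at least $n^{-c-o(1)}$ when $c<1/2$.

Accuracy $n^{-A}$ is obtained by moving the Normal endpoint by at most $2n^{-c/A}$ standard errors. This is much more than the usual Edgeworth correction of about $n^{-1/2}$. Theorem 4.2 shows that a move of this size is necessary, apart from the value of $c$.

We now describe the closest earlier work. Higher order bootstrap results for penalized regression with iid errors and small $p_0$ are due to Chatterjee and Lahiri (2013), DGL, and Das, Chatterjee and Lahiri (2019). Mammen (1993) studied the wild bootstrap in growing dimension. El Karoui and Purdom (2018) showed that standard bootstraps fail when $p_0/n$ does not vanish. With heteroscedastic errors in that regime, first order validity was established by Cattaneo, Jansson and Newey (2018) for leverages below $1/2$. Kline, Saggio and Sølvsten (2020) and Jochmans (2022) allow leverages bounded away from one, under a bound on the regression function. Li (2025) gave a first order valid wild bootstrap. Dobriban and Su (2018) found that the Hadamard variance estimator generically exists once $n-p_0$ exceeds about $\sqrt{2n}$. None of these heteroscedastic results for proportional dimension gives a higher order refinement.

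Several ingredients are borrowed. Our variance estimator is the leave-out estimator of Kline, Saggio and Sølvsten, and Anatolyev and Sølvsten (2023) leave out up to three observations. The mean zero statistics below have the form studied by Hoeffding (1977) and are used as in Stein (1972). Transforming a pivot to improve its accuracy goes back to Hall (1983) and Beran (1987), and Lahiri (1993) smoothed a pivot by added noise. The main new step is Lemma 1, a dimension-free bound for leave-out estimators of all orders. It combines Chebyshev approximation with the theorem of Park and Pham (2024).

Section 2 defines the perturbed pivot, and Section 3 states the assumptions. Sections 4 and 5 contain the negative and the positive results. Proofs are in Section 6, and Section 7 concludes.

## 2 The perturbed pivot

From now on $X$ is the $n\times p_0$ matrix of active covariates, $H$ is the projection onto its column space, $M=I-H$ and $\mu=\mathbf Ey$. After rescaling, a nonzero estimable contrast can be written as $\theta=a'\mu$ with $Ha=a$ and $\|a\|=1$. Put
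$$\hat\theta=a'y,\qquad v=\operatorname{Var}(\hat\theta),\qquad \delta=\max_i|a_i|.$$
The construction uses numbers $q,\kappa,\tau\in(0,1]$ and integers $J,N,L$, which are specified later. For a function $f$ of subsets of $\{1,\dots,n\}$, write
$$\nabla_If=\sum_{S\subset I}(-1)^{|I\setminus S|}f(S).$$

**Step 1: leave-out weights.** Call a nonempty set $S$ *unstable* if $|S|\le J$ and the submatrix $M_{SS}$ has an eigenvalue below $\kappa$. A family $\mathcal C$ of sets is a *cover* if every unstable set contains one of its members. Fix a cover that minimizes $\sum_{\Gamma\in\mathcal C}(q/\log n)^{|\Gamma|}$. Let $\pi(S)=1$ if $S$ contains no member of $\mathcal C$, and $\pi(S)=0$ otherwise. For $|S|\le J$, set
$$w(S)=a-M_{\cdot S}M_{SS}^{-1}a_S\ \text{ if }\pi(S)=1,\qquad w(S)=0\ \text{ otherwise}.$$
When $\pi(S)=1$, $w(S)'y$ is the least squares estimator $\hat\theta_{-S}$ computed without the observations in $S$. In all cases
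$$w_l(S)=0\ \text{ for } l\in S,\qquad Hw(S)=\pi(S)a. \tag{2.1}$$

**Step 2: corrected Hermite polynomials.** Let $\omega_i=a_i^2/M_{ii}$ if $\pi(\{i\})=1$, and $\omega_i=0$ otherwise. Define
$$\hat v=\sum_i\omega_iy_i(My)_i,\qquad \hat\sigma=\hat v^{1/2},\qquad T_n=(\hat\theta-\theta)/\hat\sigma,$$
with $\hat\sigma=1$ if $\hat v\le0$. Let $y^S$ be $y$ with the coordinates in $S$ set to zero, and let
$$\zeta(S)=\big(\hat\theta(y^S)-\hat\theta(y),\ \hat v(y^S)-\hat v(y)\big).$$
For a multi-index $\alpha=(\alpha_1,\alpha_2)$, put
$$P_\alpha=\frac1{\alpha!}\sum_{|I|\le J}(-1)^{|I|}(\nabla_I\pi)\,\nabla_I(\zeta^\alpha),\qquad 
Q_\alpha=\frac1{\alpha!}\sum_{|I|\le J}(-1)^{|I|}\big((\nabla_Iw)'My\big)\,\nabla_I(\zeta^\alpha).$$
These are known polynomials in $y$. Under the assumptions below, $\pi(\emptyset)=1$ for large $n$. Then $P_0=1$, $Q_0=0$ and $Q_{(1,0)}=-\hat v$.

Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard Normal density $\varphi$, and let $G_j(s,u)=u^{-1/2}\mathrm{He}_{j-1}(su^{-1/2})$. When $\hat v>0$, define a polynomial $h_j$ by
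$$\mathrm{He}_j(x)+h_j(x)=\sum_{|\alpha|<N}(Q_\alpha+x\hat\sigma P_\alpha)\,\partial^\alpha G_j(x\hat\sigma,\hat v). \tag{2.2}$$
The terms containing $P_0$ and $Q_{(1,0)}$ add up to $\mathrm{He}_j(x)$. So $h_j$ has degree at most $j$, and its coefficients are linear combinations of the remaining $P_\alpha\hat\sigma^{-b}$ and $Q_\alpha\hat\sigma^{-b}$, $0\le b\le2N$.

**Step 3: the perturbation.** Fix a smooth probability density $\psi$ that is positive exactly on $(-1,1)$, with distribution function $\Xi$. Fix a smooth $\chi$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Put
$$f_t(x)=\Xi\Big(\frac{t-x}\tau\Big),\qquad c_j(t)=\frac1{j!}\int f_t\,\mathrm{He}_j\,\varphi .$$
For a polynomial $h$, let $\mathcal L_th$ be the function of the form
$$\mathcal L_th(x)=\varphi(x)^{-1}\psi(2u)\sum_{k=0}^Lb_ku^k,\qquad u=(t-x)/\tau,$$
for which $\int(\mathcal L_th-h)\,x^k\varphi\,dx=0$, $0\le k\le L$. It exists and is unique, since the matrix $\big(\int\psi(2u)u^{j+k}du\big)_{j,k}$ is positive definite. Define
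$$F(x,t)=f_t(x)+\chi(t/\log n)\sum_{j=1}^Lc_j(t)\,\mathcal L_th_j(x). \tag{2.3}$$
If $\hat v\le0$, or if $F$ is not both nondecreasing in $t$ and nonincreasing in $x$, use $f_t(x)$ in its place. Draw $V^*$ uniformly from $(0,1)$, independently of the data, and set
$$\Psi^*(x)=\Phi^{-1}\Big(c_0\big(\inf\{t:F(x,t)\ge V^*\}\big)\Big),\qquad R_n^*=\Psi^*(T_n).$$

The map $\Psi^*$ is nondecreasing and does not involve $\theta$. Moreover $F(x,\cdot)$ is a distribution function on $[x-\tau,x+\tau]$, and $\Phi(t-\tau)\le c_0(t)\le\Phi(t+\tau)$. Hence, for every sample,
$$|R_n^*-T_n|\le2\tau. \tag{2.4}$$
Inverting $R_n^*$ therefore gives nested confidence intervals. Their endpoints lie within $2\tau\hat\sigma$ of the Normal endpoints.

## 3 Assumptions

Let $X_{-D}$ be $X$ without the rows in $D$, and let $\eta\in(0,1/2)$.

**(A.1)** There are numbers $q\le\kappa\le\bar\kappa\le1$, with $1/q$ an integer, such that:

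- (i) if $D$ contains each index independently with probability $q$, then $\mathbf P(X_{-D}'X_{-D}\succeq\kappa X'X)\ge1/2$;
- (ii) $\|M_{SS}\|\le\bar\kappa$ whenever $|S|\le1/q$;
- (iii) $\delta\le n^{-\eta}q\,(\kappa/\bar\kappa)^{1/2}$.

**(A.2)** $\max_i\mathbf E|y_i|^r\le n$ and $v\ge n^{-1/r}$.

Part (i) of (A.1) says that a fraction $\kappa$ of the information survives the deletion, in every direction. The event in (i) is the same as $M_{DD}\succeq\kappa I$. Part (ii) always holds with $\bar\kappa=1$, and smaller values are useful for nearly saturated designs. Part (iii) asks the deletion rate to exceed the largest weight by a small power of $n$.

Assumption (A.2) concerns the responses, so it also bounds the regression function by $n^{1/r}$. Bounds of this kind are usual for leave-out variance estimators. Corollary 5.1 removes the bound when the leverages are small. No Cramér condition is imposed.

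We consider two random designs, and inference is always conditional on the design.

- In the *Gaussian design*, the rows of $X$ are iid centered Normal with a nonsingular covariance matrix. The target is a multiple of a fixed nonzero contrast.
- In the *network design*, each pair of $\ell$ nodes is linked independently with probability $c\log\ell/\ell$. Each link $j<k$ gives one observation $\beta_j-\beta_k+\epsilon_{jk}$. The target is a multiple of the average of $\beta_j-\beta_k$ over the links with $j\le\ell/2<k$.

**Proposition 3.1.** *In each of the following cases, (A.1) holds for large $n$ with $\eta$ depending only on $c>0$. In (c) and (d) this is so with probability tending to one.*

- *(a) $\max_iH_{ii}\le n^{-c}$.*
- *(b) $\max_iH_{ii}\le1/2-c$ and $\delta\le n^{-0.49}$.*
- *(c) The Gaussian design with $p_0\le n-n^{1/2+c}$.*
- *(d) The network design with $c>1/2$.*

The last assumption is used only for the selection step.

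**(A.3)** The dimension $p$ is at most a power of $n$. All $p$ columns have norm at most $\sqrt n$, and the eigenvalues of $X'X/n$ are bounded away from zero. Each moment of the errors is uniformly bounded. For some $0\le b<b'<1/2$,
$$\min_{j\in\mathcal A}|\beta_j|\ge n^{-b},\qquad \mathbf P\big(\|\tilde\beta-\beta\|_\infty>n^{-b'}\big)=O(n^{-A}).$$
The tuning constants satisfy $\gamma(b'-b)\ge1$ and $\lambda_n=n^{1-\gamma b'}$.

## 4 Impossibility results

Let $\mathcal P_n$ be the set of laws (1.1) with $\max_i|\mu_i|\le\log n$ and $v\ge1/2$, in which each error is either Normal with variance at most 2 or bounded by 2. For any fixed $r$, these laws satisfy (A.2) when $n$ is large.

Fix $z>0$. For an upper confidence bound $U_n$, which may be randomized, put
$$Z_n=\frac{U_n-\hat\theta}{\sqrt v},\qquad \operatorname{err}(U_n)=\sup_{\mathcal P_n}\big|\mathbf P(\theta\le U_n)-\Phi(z)\big|.$$
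Call $U_n$ *first order correct* if $Z_n\to z$ in probability, uniformly over $\mathcal P_n$. Below, $c_1$ denotes a positive constant.

**Theorem 4.1.**

*(a) Consider any sequence of designs. Let $E$ be a set of observations with leverage one, and let $s_n=\sum_{i\in E}a_i^2$. If $s_n\le1/2$ and $s_n/\delta\to\infty$, then every first order correct bound has $\operatorname{err}(U_n)\ge c_1s_n$ for large $n$.*

*(b) Consider the Gaussian design with $n-p_0=o(\sqrt n)$. With probability tending to one over the design, every bound satisfies $\sup_{\mathcal P_n}\mathbf P(|Z_n-z|>c_1)\ge1/3$.*

Part (a) shows that the deletion rate in (A.1) has the right exponent. Take a one-way layout with one large group and $n^{1/2+\eta/2}$ groups of size one, and let $a_i=n^{-1/2}$. This design satisfies (A.1) with $n^{\eta}$ in place of $n^{-\eta}$. Yet no first order correct bound is second order accurate.

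The next theorem applies to designs that do satisfy (A.1). It relates accuracy to the size of the correction.

**Theorem 4.2.** *Fix integers $k>m\ge1$ and put $j=m+k-1$. Consider the one-way layout with two groups, of sizes $m$ and $n-m$, and $a_i=n^{-1/2}$. Suppose that, for some $\tau_n=o(n^{-m/(2k)})$,*
$$\sup_{\mathcal P_n}\mathbf P(|Z_n-z|>\tau_n)=o(n^{-j/2}).$$
*Then $\operatorname{err}(U_n)\ge c_1n^{-j/2}$ for large $n$.*

**Remark 4.1.** Take $k=m+1$. A bound that stays within $n^{-1/2}(\log n)^C$ standard errors of the oracle Normal bound, in the above sense, has error at least $c_1n^{-m}$. This is the usual size of Edgeworth and bootstrap corrections. So one small group limits the accuracy of every correction of that size, however often it is iterated. Next take $m=1$ and $k=\lfloor2A\rfloor+1$ with $A\ge1$. Then error $O(n^{-A})$ is impossible with a correction of size $O(n^{-1/(4A)})$.

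## 5 The perturbed pivot and its higher order properties

### 5.1 Motivation for the construction

Let $g$ be a monomial in the responses $y_i$, $i\in S$. Then $(\hat\theta_{-S}-\theta)g$ has mean zero under all error laws, because its two factors are independent. If $S$ cannot be deleted, we discard the monomial.

Applying this rule to each monomial of a polynomial $G(\hat\theta-\theta,\hat v)$ gives a mean zero function of $y$ and $\theta$. We show that it is close to $(\hat\theta-\theta)G-\hat v\,\partial_1G$, which is the Stein operator of the Normal law. Thus each $\mathrm{He}_j(T_n)$ can be given mean zero, to high order, by a small observable correction $h_j(T_n)$. Step 3 converts these corrections into a local perturbation of $T_n$.

Heuristically, each response enters $G$ with a weight of at most $\delta$. The relevant sets $S$ then behave like subsets of a random set of density $\delta$. This is why random deletion appears in (A.1).

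### 5.2 Higher order results

**Theorem 5.1.** *For each $\eta\in(0,1/2)$ there is $c>0$ with the following property. For every $A\ge1$ there are $J,N,L,r$ and $C$, depending only on $A$ and $\eta$, such that under (A.1) and (A.2) the pivot with $\tau=n^{-c/A}$ satisfies*
$$\sup_{t\in\mathbb R}\big|\mathbf P(R_n^*\le t)-\Phi(t)\big|\le Cn^{-A}.$$
*Moreover $|R_n^*-T_n|\le2n^{-c/A}$ and $\mathbf P(|\hat v/v-1|>n^{-\eta/2})\le Cn^{-A-1}$.*

One-sided and two-sided intervals at all levels therefore have coverage error $O(n^{-A})$, and they are first order correct. By Remark 4.1, the exponent $c/A$ is optimal up to the value of $c$.

**Theorem 5.2.** *The following statements hold on sets of designs whose probability tends to one.*

*(a) In the Gaussian design with $p_0\le n-n^{1/2+c}$, for every $A$ some first order correct bound has $\operatorname{err}(U_n)=O(n^{-A})$. If $n-p_0=o(\sqrt n)$, there is no first order correct bound.*

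*(b) In the network design with $c>1/2$, for every $A$ some first order correct bound has $\operatorname{err}(U_n)=O(n^{-A})$. If $0<c<1/2$, every first order correct bound has $\operatorname{err}(U_n)\ge n^{-c-o(1)}$.*

For $1/2<c<1$ the network has polynomially many links of leverage one. Their error variances are not identified, and neither is $v$. Every order of accuracy is attainable nevertheless.

When the leverages are small, the regression function may be arbitrary.

**Corollary 5.1.** *Suppose that $\max_iH_{ii}\le n^{-c}$, that the error variances are bounded away from zero, and that $\max_i\mathbf E|\epsilon_i|^r=O(1)$ for a sufficiently large $r$. Then there is a perturbed pivot with error $O(n^{-A})$ uniformly over all values of the active coefficients. It is centered at an estimator $\hat\theta_1$ with $\mathbf E(\hat\theta_1-\hat\theta)^2=O(n^{-c/2})$.*

Finally we return to the Alasso, allowing both $p\le n$ and $p>n$.

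**Corollary 5.2.** *Construct $R_n^*$ from the covariates selected by (1.2). Suppose that (A.3) holds, and that (A.1) and (A.2) hold for the true active design with $r$ as in Theorem 5.1. Then $\sup_t|\mathbf P(R_n^*\le t)-\Phi(t)|=O(n^{-A})$.*

Here $p_0$ may be proportional to $n$.

## 6 Proofs

### 6.1 Notations

We may assume that $n$ is large. Put
$$\nu=n^{-\eta},\qquad W=\hat\theta-\theta=a'\epsilon,\qquad J=\lceil(A+2)/\eta\rceil,\qquad N=\lceil(A+J+2)/\eta\rceil.$$
The symbol $O(A)$ denotes a number bounded by $A$ times a constant depending on $\eta$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

Let $B=n^{\epsilon_0}$. The small constant $\epsilon_0>0$ is chosen after $J,N,L$ and $c$, and $r$ is chosen last. In Section 6.2 we assume (A.1) and
$$|y_i|\le B\ \text{ for all } i,\qquad v\ge1/B. \tag{6.1}$$
Write $Y\prec b$ if $\|Y\|_{L^k}\le C_kB^Cb$ for every $k$, where the exponent $C$ depends only on $A$ and $\eta$. This relation is preserved by products and by maxima over polynomially many variables, and it absorbs powers of $\log n$. It implies that $\mathbf P(|Y|>B^{C+1}b)$ is negligible.

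Products of vectors are coordinatewise. For a vector $\rho$, put $\rho^I=\prod_{i\in I}\rho_i$ and $\rho[S]=\sum_{i\in S}\rho_i$. Let $|\rho|_*$ be the sum of the $1/q$ largest values of $|\rho_i|$. Then
$$\|\rho\|_\infty\le|\rho|_*\le\|\rho\|_\infty/q,\qquad |\rho\tilde\rho|_*\le|\rho|_*|\tilde\rho|_*.$$
The unit ball of $|\cdot|_*$ is the convex hull of the cube $[-q,q]^n$ and the signed coordinate vectors. To see this, truncate $\rho$ at its $(1/q)$-th largest absolute value.

For disjoint sets $K$ and $I$, write $\nabla_I^Kf=\nabla_I[f(K\cup\cdot)]$.

We use two known results.

*The Park–Pham theorem* (Park and Pham, 2024, Theorem 1.1). Consider a family of nonempty sets of size at most $J$, where $J\ge2$. Suppose that a random set of density $q$ contains a member of the family with probability at most $1/2$. Then the family has a cover $\mathcal C$ with $\sum_{\Gamma\in\mathcal C}\big(q/(K_0\log J)\big)^{|\Gamma|}\le1/2$. Here $K_0$ is a universal constant.

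*The Markov inequalities* (see Rivlin, 1990). If a polynomial $f$ of degree at most $R$ is bounded by 1 on $[-1,1]$, then $|f'|\le R^2$ on $[-1,1]$ and $|f^{(k)}(0)|\le R^k$. Both bounds extend to vector valued polynomials by applying linear functionals.

### 6.2 Preliminary lemmas

**Lemma 1.** *For $1\le j\le J$ and any vectors $\rho_1,\dots,\rho_j$,*
$$\Big\|\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\rho_{1,i_1}\cdots\rho_{j,i_j}\,\nabla_{\{i_1,\dots,i_j\}}w\Big\|\le C(\log n)^C\prod_{s=1}^j|\rho_s|_* .$$
*The same bound holds if the coordinates $i_1,\dots,i_j$ of each summand are set to zero. Also $\pi(\emptyset)=1$, and $\pi(\{i\})=0$ for at most $q^{-1}\log n$ indices $i$.*

**Proof of Lemma 1.** *Step 1: the cover is sparse.* Put $q_1=q/\log n$. If $D$ contains an unstable set, then $M_{DD}$ has an eigenvalue below $\kappa$. By (A.1)(i) and the Park–Pham theorem, our cover satisfies $\sum_\Gamma q_1^{|\Gamma|}\le1/2$. This proves the last sentence of the lemma.

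Replacing all members that contain a given set $K$ by $K$ itself gives another cover. Minimality therefore gives $\sum_{\Gamma\supset K}q_1^{|\Gamma|}\le q_1^{|K|}$. So at most $q_1^{-k}$ members consist of $K$ and $k$ further points.

If $\nabla_I^K\pi\ne0$, then every $i\in I$ lies in a member of $\mathcal C$ contained in $K\cup I$. Hence $K\cup I$ can be built from $K$ by adding members one at a time. At each step there are at most $2^J$ choices for the intersection with the current set. There are then at most $q_1^{-k}$ choices of a member that adds $k$ points. Thus, for $|K|+j\le J$,
$$\sum_{|I|=j,\ I\cap K=\emptyset}|\nabla_I^K\pi|\le Cq_1^{-j}. \tag{6.2}$$

*Step 2: polynomial approximation of the weights.* Let $R=\lceil\kappa^{-1/2}(\log n)^2\rceil$, and let $\mathsf T_R$ be the Chebyshev polynomial of degree $R$. Define polynomials $\mathsf p$ and $\mathsf g$ by
$$\mathsf p(x)=\frac{\mathsf T_R(1+\kappa-x)}{\mathsf T_R(1+\kappa)}=1-x\,\mathsf g(x).$$
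Then $|\mathsf p|\le1$ on $[0,1]$ and $|\mathsf p|\le2^{1-R\sqrt\kappa}$ on $[\kappa,1]$. Markov's inequality gives $|\mathsf g|\le2R^2$ on $[0,1]$. Since $|x\,\mathsf g(x)|\le2$, we get $x\,\mathsf g(x)^2\le4R^2$ there.

For any set $S$, let $Z_S$ be the diagonal matrix of its indicator. For every vector $b$,
$$\mathsf p(MZ_S)b=b-M_{\cdot S}\,\mathsf g(M_{SS})b_S,\qquad \|\mathsf p(MZ_S)b-b\|\le2R\|b_S\|. \tag{6.3}$$
The inequality uses $M_{\cdot S}'M_{\cdot S}=M_{SS}$.

Put $\bar a(S)=\mathsf p(MZ_S)a$. This is a polynomial of degree at most $R$ in the indicator variables of $S$. Since $\mathsf g(x)-1/x=-\mathsf p(x)/x$, the difference $w(S)-\pi(S)\bar a(S)$ is negligible, uniformly over $|S|\le J$. So we may replace $w$ by $\pi\bar a$.

*Step 3: a bound for $\bar a$.* Let $|K|\le J$, and let $\rho\in[0,q]^n$ vanish on $K$. We claim that
$$\Big\|\sum_{|I|=j}\rho^I\nabla_I^K\bar a\Big\|\le C(\log n)^C,\qquad 0\le j\le J. \tag{6.4}$$
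Since $\delta\le q\le\kappa$, we have $qR^2\le4(\log n)^4$ and $R\delta\le2(\log n)^2$. The case $j=0$ now follows from (6.3).

For $u\in[-1,1]$, let $D_u$ contain each $i$ independently with probability $u^2\rho_i/q$. Then
$$\mathbf E\,\bar a(K\cup D_u)=\sum_j u^{2j}q^{-j}\sum_{|I|=j}\rho^I\nabla_I^K\bar a,$$
which is a polynomial in $u$ of degree at most $2R$. Split $a$ into its parts on $K$ and off $K$. By linearity and (6.3), this polynomial equals $a+f_1(u)+f_2(u)$, where $f_1$ and $f_2$ are polynomials of degree at most $2R$ and
$$\|f_1(u)\|\le2R\sqrt J\,\delta,\qquad \|f_2(u)\|\le2R\,\mathbf E\|a_{D_u}\|\le2R|u|.$$
Apply the Markov bound at zero to $f_1$ and to the polynomial $f_2(u)/u$. For $j\ge1$, the coefficient of $u^{2j}$ has norm at most $(2R)^{2j}(1+2R\sqrt J\delta)$. Multiplying by $q^j$ gives (6.4).

*Step 4: conclusion.* The product rule for differences reads
$$\nabla_I^K(\pi\bar a)=\sum_{I_1\subset I}\big(\nabla^K_{I_1}\pi\big)\big(\nabla^{K\cup I_1}_{I\setminus I_1}\bar a\big).$$
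Sum first over $I\setminus I_1$ using (6.4), and then over $I_1$ using (6.2). This shows that (6.4) holds for $\pi\bar a$ when $|K|+j\le J$.

By polarization, the associated symmetric $j$-linear form obeys the same bound for arguments in $[0,q]^n$. Splitting into positive and negative parts extends the bound to $[-q,q]^n$.

By convexity, it suffices to prove the lemma when each $\rho_s$ either is a coordinate vector or lies in $[-q,q]^n$. The coordinate vectors fix a set $K$, and the other vectors may be set to zero on $K$. Since $\nabla_{K\cup I}=\sum_{K_1\subset K}(-1)^{|K\setminus K_1|}\nabla_I^{K_1}$, the first bound follows.

For the second bound, write $\mathbf 1(l\ne i_s)=1-\mathbf E\,\varsigma_{s,l}\varsigma_{s,i_s}$, with independent random signs $\varsigma_{s,i}$. Expanding the product over $s$ gives $2^j$ averages of expressions of the first kind, with signs changed in the arguments and in the output. Sign changes preserve all the norms involved. ∎

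**Lemma 2.** *Let $f=(f_1,\dots,f_n)$, where $f_l$ is a polynomial in $y$ of degree at most $d$ that does not involve $y_l$. Then, for $k\ge2$,*
$$\|\epsilon'f\|_{L^k}\le C_{k,d}\,B\,\big(\mathbf E\|f\|^k\big)^{1/k}.$$

**Proof of Lemma 2.** This is a standard decoupling argument. Let $D$ be an independent random set of density $t\in(0,1]$, and put
$$Y(t)=t^{-1}\,\mathbf E_D\sum_{l\in D}\epsilon_l\,\mathbf E(f_l\mid y_i,\ i\notin D).$$
Condition on $D$ and on the responses outside $D$. The Hoeffding and Jensen inequalities give $\|Y(t)\|_{L^k}\le C_kt^{-1}B(\mathbf E\|f\|^k)^{1/k}$.

Let $f^{(m)}$ be the part of order $m$ in the Hoeffding decomposition of $f$. Then $Y(t)=\sum_{m\le d}(1-t)^m\epsilon'f^{(m)}$. This polynomial in $t$ takes the value $\epsilon'f$ at zero. Lagrange interpolation from $d+1$ fixed points of $(0,1]$ finishes the proof. ∎

Let $\Omega=\{|\hat v-v|\le v/2\}$.

**Lemma 3.**

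*(a) $W\prec1$ and $\hat v-v\prec\nu$. In particular $\mathbf P(\Omega^c)$ is negligible.*

*(b) For $|\alpha|<N$, all the $P_\alpha$ and $Q_\alpha$ other than $P_0$ and $Q_{(1,0)}$ are $\prec\nu$.*

*(c) $\mathbf E\big[\mathbf 1_\Omega(\mathrm{He}_j+h_j)(T_n)\big]\prec n^{-A-1}$ for $1\le j\le L$.*

**Proof of Lemma 3.** (a) Hoeffding's inequality gives
$$W\prec1,\qquad (M\epsilon)_i\prec M_{ii}^{1/2},\qquad \sum_la_l^2\epsilon_ly_l-v\prec\delta\le\nu. \tag{6.5}$$
Also $\|\omega\|\le\delta/\kappa\le\nu$. Since $My=M\epsilon$,
$$\hat v=\sum_l\epsilon_l\sum_{i\ne l}M_{li}\omega_iy_i+\sum_l\pi(\{l\})a_l^2\epsilon_ly_l.$$
The first sum is $\prec\nu$ by Lemma 2. By Lemma 1, removing the factors $\pi(\{l\})$ changes the second sum by $\prec\delta^2/q\le\nu$. This proves (a).

*The structure of $\zeta$.* Let $\xi\sim N(0,M)$ be independent of the data, and put $b=\bar\kappa^{1/2}/(\nu q)$. Then $\zeta_1(S)=-(ay)[S]$ and
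$$\zeta_2(S)=-\big(y\,\omega\,(M\epsilon)\big)[S]-\big(y\,M(\omega y)\big)[S]+\mathbf E_\xi\big\{(b\,\omega y\xi)[S]\;(b^{-1}y\xi)[S]\big\}.$$
We check that each of these five vectors has $|\cdot|_*\prec\nu$.

Both $\|\omega\,(M\epsilon)\|_\infty$ and $\|\omega\xi\|_\infty$ are $\prec\delta^2\kappa^{-1/2}$, and $\|\xi\|_\infty\prec\bar\kappa^{1/2}$. So by (A.1)(iii), four of the vectors have sup norm $\prec\nu q$. For the fifth, (A.1)(ii) and the Cauchy–Schwarz inequality give
$$|M(\omega y)|_*\le(\bar\kappa/q)^{1/2}\|\omega y\|\prec(\bar\kappa/q)^{1/2}\delta/\kappa\le\nu.$$
The same formulas show that
$$\max_{|S|\le J}|\zeta(S)|\prec\nu,\qquad \sum_l\zeta_1(\{l\})^2\prec1,\qquad \sum_l\zeta_2(\{l\})^2\prec\nu^2. \tag{6.6}$$

*A mean zero identity.* Let $G$ be a polynomial in two variables, of bounded degree and with non-random coefficients $\prec1$. Put
$$g(y)=G(a'y-\theta,\hat v(y)),\qquad \Delta_Ig=\sum_{S\subset I}(-1)^{|S|}g(y^S).$$
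Taylor's formula gives $\Delta_Ig=(-1)^{|I|}\sum_\alpha\partial^\alpha G(W,\hat v)\,\nabla_I(\zeta^\alpha)/\alpha!$. By (2.1), $w(S)'\epsilon=\pi(S)W+w(S)'My$. Therefore
$$\mathcal Eg:=\sum_{|I|\le J}\big((\nabla_Iw)'\epsilon\big)\Delta_Ig=\sum_\alpha(Q_\alpha+WP_\alpha)\,\partial^\alpha G(W,\hat v). \tag{6.7}$$
Define vectors $F_j$ and $\tilde F_j$ by
$$F_{j,l}=\sum_{|I|=j,\ l\notin I}(\nabla_Iw_l)\,\Delta_Ig,\qquad \tilde F_{j,l}=\sum_{|I|=j,\ l\notin I}(\nabla_Iw_l)\,\Delta_{I\cup\{l\}}g.$$
For $l\notin I$ and $|I|<J$, (2.1) gives $\nabla_{I\cup\{l\}}w_l=-\nabla_Iw_l$. Pairing $I$ with $I\cup\{l\}$, we obtain
$$\mathcal Eg=\sum_{j=0}^{J-1}\epsilon'(F_j-\tilde F_j)+\epsilon'F_J. \tag{6.8}$$
Now $F_{j,l}-\tilde F_{j,l}=F_{j,l}(y^{\{l\}})$ does not involve $y_l$. So the sum over $j<J$ has mean exactly zero.

Next, $\zeta^\alpha$ is a finite sum of averages, over independent copies of $\xi$, of products $\prod_s\rho_s[S]$ with $|\rho_s|_*\prec\nu$. The difference $\nabla_I$ of such a product is the sum of $\prod_s\rho_{s,i_s}$ over all maps $s\mapsto i_s$ onto $I$. Group together the factors that are sent to the same index, and apply Lemma 1. In $\tilde F_{j,l}$, the group sent to $l$ only multiplies the $l$-th coordinate by a factor $\prec1$, uniformly in $l$. We get
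$$\|F_j\|+\|\tilde F_j\|\prec\nu^j\quad(1\le j\le J),\qquad \mathbf E\,\mathcal Eg\prec\sqrt n\,\nu^J\le n^{-A-1}. \tag{6.9}$$

(b) Since $\nabla_I\pi=a'\nabla_Iw$, the argument just given shows that $P_\alpha\prec\nu$ for $\alpha\ne0$.

By (6.9) and Lemma 2, all terms of (6.8) except the one with $j=0$ are $\prec\nu$. That term is
$$\sum_la_l\epsilon_l\,g(y^{\{l\}})=WG+\sum_{\alpha\ne0}\frac{\partial^\alpha G}{\alpha!}\sum_la_l\epsilon_l\,\zeta(\{l\})^\alpha.$$
For $\alpha=(1,0)$, the inner sum differs from $-\hat v$ by $\prec\nu$, by (6.5) and (a). For every other $\alpha\ne0$ it is $\prec\nu$, by (6.6) and Cauchy–Schwarz. Thus
$$\mathcal Eg-(WG-\hat v\,\partial_1G)\prec\nu.$$
Compare this with (6.7) for $G(s,u)=s^{\alpha_1}u^{\alpha_2}$, and use induction on $|\alpha|$. It follows that $Q_\alpha+WP_\alpha\prec\nu$ for $\alpha\ne0,(1,0)$. This proves (b).

(c) Let $G$ be the Taylor polynomial of $G_j$ in $u$ about $v$, of degree $N+J$. Its coefficients are $\prec1$. For $|\alpha|<N$ we have $\mathbf 1_\Omega\,\partial^\alpha(G_j-G)(W,\hat v)\prec\nu^J$.

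For $|\alpha|\ge N$, bounding each summand by (6.6) gives $Q_\alpha+WP_\alpha\prec n^{J+1}\nu^N\le n^{-A-1}$. So on $\Omega$, the value of (2.2) at $x=T_n$ differs from $\mathcal Eg$ by $\prec n^{-A-1}$. Since $\mathcal Eg\prec1$ and $\mathbf P(\Omega^c)$ is negligible, (c) follows from (6.9). ∎

The last lemma says that only finitely many Hermite coefficients of a smooth function affect its expectation.

**Lemma 4.** *There is an integer $L=O(A)$ with the following property. Suppose that $f$ is smooth and non-random, with*
$$|f^{(k)}(x)|\le C_kn^{1+k\eta/16}(1+|x|)^L\quad(k\ge0),\qquad \int f(x)x^k\varphi(x)\,dx=0\quad(0\le k\le L).$$
*Let $Q$ be one of the $P_\alpha$ or $Q_\alpha$ with $|\alpha|<N$, and let $0\le b\le2N$. Then $\mathbf E[\mathbf 1_\Omega\, Q\,\hat\sigma^{-b}f(T_n)]\prec n^{-A-1}$.*

**Proof of Lemma 4.** Expand $u\mapsto u^{-b/2}f(Wu^{-1/2})$ about $v$, keeping $2J$ terms. On $\Omega$ the remainder is $\prec n(n^{\eta/16}\nu)^{2J}\le n^{-A-1}$. In the other terms, $\mathbf 1_\Omega$ can be dropped at a negligible cost. It remains to bound $\mathbf E[\tilde Q\tilde f(Y)]$, where
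$$Y=W/\sqrt v,\qquad \tilde Q=Q(\hat v-v)^k,\qquad \tilde f=(x\,d/dx)^mf,\qquad m\le k<2J.$$

Integration by parts shows that $\tilde f$ is orthogonal, under $\varphi$, to all polynomials of degree at most $L_1=L-4J$. Multiply $\tilde f$ by $\chi(x/B^3)$. By Hoeffding's inequality and the Normal tail bound, this changes the expectation and the orthogonality relations negligibly. For small $\epsilon_0$, the Fourier transform $\hat f$ of the resulting function is bounded by $n^{O(A)}$. By the bounds on the derivatives, the integral of $|\hat f|$ over $|t|>n^{\eta/8}$ is negligible.

Consider the entire function $\Theta(t)=e^{t^2/2}\,\mathbf E[\tilde Qe^{itY}]$. For complex $|t|\le n^{\eta/4}$,
$$\sum_l|ta_l\epsilon_l/\sqrt v|^3\le8B^{9/2}n^{3\eta/4}\delta=o(1),$$
because $\delta\le n^{-\eta}$. So each factor $\mathbf E\exp(ita_l\epsilon_l/\sqrt v)$ is $1+o(1)$, and their product is $e^{-t^2/2}(1+o(1))$.

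By its definition, and since $\kappa\ge\delta\ge n^{-1/2}$, the polynomial $\tilde Q$ has degree $O(A)$ and its absolute coefficients sum to at most $n^{O(A)}$. Treating one monomial at a time, independence gives $|\Theta(t)|\le n^{O(A)}$ on this disc.

Let $\Theta_0$ be the Taylor polynomial of $\Theta$ of degree $L_1$. By Cauchy's estimates its coefficients are at most $n^{O(A)}$, and $|\Theta-\Theta_0|\le n^{O(A)-L_1\eta/8}$ for $|t|\le n^{\eta/8}$. Fourier inversion gives
$$\mathbf E[\tilde Q\tilde f(Y)]=\frac1{2\pi}\int\hat f(t)\,\Theta_0(t)\,e^{-t^2/2}dt+O\big(n^{O(A)-L_1\eta/8}\big).$$
The first term is the integral of the truncated function against $\varphi$ times a polynomial of degree at most $L_1$. Hence it is negligible. The exponents $O(A)$ do not depend on $L_1$, so some $L_1=O(A)$ makes the second term $O(n^{-A-1})$. ∎

### 6.3 Proof of results

**Proof of Theorem 5.1.** We first reduce to (6.1). Replace $y_i$ by $y_i\mathbf 1(|y_i|\le B/2)$, which changes its mean by at most $n(B/2)^{1-r}$. Restore the mean by independently replacing the result with $B$ or $-B$, with a probability of at most $n(B/2)^{-r}$.

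The new responses satisfy (1.1) with the same $\mu$. They differ from the old ones with probability at most $2n^2(B/2)^{-r}$, and $v$ changes by $O(nB^{2-r})$. For large $r$ both quantities are $O(n^{-A-1})$. So we may assume (6.1). The statement about $\hat v$ then follows from Lemma 3(a), and the bound on $|R_n^*-T_n|$ is (2.4).

Take $L$ from Lemma 4. Since $L=O(A)$, we can choose $c=c(\eta)$ so that $c/A\le\eta/(2L+16)$ for every $A\ge1$. Then
$$\tau^{-1}\le n^{\eta/16},\qquad \tau^{-L-2}\le n^{\eta/2}.$$

*Monotonicity.* For $j\ge1$,
$$c_j(t)=-\frac1{j!}\int(\mathrm{He}_{j-1}\varphi)(t-\tau u)\,\psi(u)\,du.$$
So for $|t|\le2\log n$ and $|x-t|\le\tau$, the ratio $c_j(t)/\varphi(x)$ and its derivatives are bounded by powers of $\log n$. For $h(x)=x^m$ with $m\le L$, the coefficients $b_k$ in $\mathcal L_th$ are polynomials in $t$ with coefficients $O(\tau^{-L-1})$. Hence the derivatives of order $k$ of $c_j(t)\mathcal L_th(x)$ in $(x,t)$ are bounded by
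$$C_k(\log n)^{C_k}\tau^{-L-1-k}. \tag{6.10}$$

By Lemma 3(b), the coefficients of $\mathbf 1_\Omega h_j$ are $\prec\nu$. So on $\Omega$, the first derivatives of the second term of (2.3) are $\prec n^{-\eta/2}$ in sup norm. That term vanishes unless $|t-x|\le\tau/2$. In this strip, $\partial_tf_t=-\partial_xf_t$ is bounded below by a positive constant. Hence (2.3) has the required monotonicity outside an event of negligible probability.

*The distribution.* Let $\tilde R=\inf\{t:F(T_n,t)\ge V^*\}$. By the previous step, $\mathbf P(\tilde R\le t)$ differs negligibly from $\mathbf E[\mathbf 1_\Omega F(T_n,t)]$, with $F$ given by (2.3). For $|t|\le\log n$,
$$F(\cdot,t)-c_0(t)=\sum_{j=1}^Lc_j(t)(\mathrm{He}_j+h_j)+\Big(f_t-\sum_{j=0}^Lc_j(t)\mathrm{He}_j\Big)+\sum_{j=1}^Lc_j(t)(\mathcal L_th_j-h_j).$$
Lemma 3(c) applies to the first sum. Lemma 4, with $Q=P_0=1$ and $b=0$, applies to the middle term. The last sum is a finite combination of terms $Q\hat\sigma^{-b}f$ with $f=c_j(t)(\mathcal L_tx^m-x^m)$. These functions satisfy the hypotheses of Lemma 4, by (6.10) and the definition of $\mathcal L_t$.

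Thus $\mathbf P(\tilde R\le t)-c_0(t)\prec n^{-A-1}$, uniformly over $|t|\le\log n$. For small $\epsilon_0$ this is $O(n^{-A})$. The tails of $c_0$ beyond $\pm\log n$ are negligible, so monotonicity extends the bound to all $t$. Finally $R_n^*=\Phi^{-1}(c_0(\tilde R))$, where $c_0$ is continuous and strictly increasing. ∎

**Proof of Proposition 3.1.** We take $\bar\kappa=1$ except in (c).

(a) Let $D$ have density $q$, and let $X_D$ consist of the rows in $D$. The matrix Chernoff inequality (Tropp, 2012) gives
$$\mathbf P\big(\tfrac12qX'X\preceq X_D'X_D\preceq2qX'X\big)\ge1-2n\exp(-qn^c/8). \tag{6.11}$$
Also $\delta\le\max_iH_{ii}^{1/2}\le n^{-c/2}$. Take $q\asymp n^{-c/4}$, $\kappa=1/2$ and $\eta=c/5$.

(b) Take $q\asymp n^{-0.48}$ and $t=n^{-0.05}$. Join $i\ne l$ if $|H_{il}|>t$. This graph has degrees at most $t^{-2}$. So $D$ contains a connected triple with probability at most $nt^{-4}q^3\to0$.

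Write $H=H_1+H_2$, where $H_2$ holds the off-diagonal entries of size at most $t$. If $D$ contains no connected triple, then $(H_1)_{DD}$ is block diagonal. Its blocks are principal submatrices of $H$ of order at most two, so its norm is at most $1-2c$.

Next, $\|H_2\|\le2+1/t$. Sorting closed walks of length four by their number of distinct vertices gives
$$\mathbf E\operatorname{tr}\big[((H_2)_{DD})^4\big]\le q^4n(2+1/t)^2+2q^3n+q^2nt^2\to0.$$
Hence $\|H_{DD}\|\le1-c$ with probability tending to one. Take $\kappa=c$ and $\eta=0.005$.

(c) Let $d=n-p_0$ and $q\asymp n^{-1/2+c/2}$. The vector $a$ is uniform on the sphere, so $\delta=O_p((\log n/n)^{1/2})$.

For a fixed unit vector $u$, the Beta variable $u'Mu$ lies within ten percent of $d/n$, except with probability $2e^{-c_1d}$. Now take a union bound over nets of sparse unit vectors, as in Baraniuk et al. (2008). Since $qn\log n=o(d)$, with probability tending to one all the matrices $M_{SS}$ with $|S|\le2qn$ have their spectrum in $[d/(2n),2d/n]$. Take $\kappa=d/(2n)$, $\bar\kappa=\min(1,2d/n)$ and $\eta=c/3$.

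(d) With probability tending to one, $n=\ell^{1+o(1)}$ and all degrees are at most $(\log\ell)^2$. The vector $a$ is proportional to the indicator of the links that join the two halves, so $\delta\asymp n^{-1/2}$. Choose $\eta$ with $4\eta<\min(c-1/2,1/2)$, and let $q\asymp\ell^{-1/2+2\eta}$.

The thinned network is again an Erdős–Rényi graph, with mean degree $(c-o(1))\log\ell$. The expected number of nodes that the thinning newly isolates is at most $\ell^{1-c+o(1)}q\to0$.

We use two facts about such graphs when the mean degree is at least $c'\log\ell$ for a fixed $c'>1/2$. Each holds with probability tending to one. First, the graph consists of one giant component and isolated nodes (Bollobás, 2001). Second, the nonzero eigenvalues of the normalized Laplacian of that component are $1+o(1)$ (Hoffman, Kahle and Paquette, 2021, Theorem 1.1).

So, summing over the nodes of the giant component, for every vector $b$,
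$$\|X_{-D}b\|^2\ge\tfrac12\min_s\sum_j(b_j-s)^2\ge\frac{\|Xb\|^2}{4(\log\ell)^2}.$$
This holds with joint probability tending to one. By Markov's inequality for probabilities, (A.1)(i) holds with $\kappa=1/(4(\log\ell)^2)$ on a set of designs whose probability tends to one. Part (iii) is immediate. ∎

**Proof of Theorem 4.1.** (a) The coordinate vectors indexed by $E$ lie in the column space of $X$. Hence so do the parts $a^1$ and $a^0$ of $a$ on $E$ and off $E$. Let $g_0,g_1\sim N(0,1)$ and $e\sim N(0,I)$ be independent, and put
$$y=\delta^{-1}(g_0a^0+g_1a^1)+e.$$
This law is a mixture of models (1.1) in two ways.

- In the first, all of $e$ is error, and $\hat\theta-\theta=a'e$.
- In the second, the coordinates of $e$ in $E$ belong to the mean, and $\hat\theta-\theta=(a^0)'e$.

Both mixing measures give negligible mass to the complement of $\mathcal P_n$.

Given $y$, the variables $(a^0)'e$ and $(a^1)'e$ are independent and Normal. The conditional mean of $(a^1)'e$ has variance $s_n^2/(s_n^2\delta^{-2}+s_n)\le\delta^2$. So its conditional variance is within $\delta^2$ of $s_n$. The same holds for $(a^0)'e$, with $1-s_n$ in place of $s_n$. Writing $u=U_n-\hat\theta$, the two average coverage probabilities are therefore
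$$\mathbf E\,\Phi(u)+O(\delta)\qquad\text{and}\qquad\mathbf E\,\Phi\big(u/\sqrt{1-s_n}\big)+O(\delta).$$
The difference $\Phi(u/\sqrt{1-s_n})-\Phi(u)$ is $O(s_n)$ uniformly in $u$. For $u\in[z/2,2z]$ it is at least a positive multiple of $s_n$. The first mixture has $v=1$, so $u\to z$ in probability. Since $\delta=o(s_n)$, the claim follows.

(b) Let $d=n-p_0$. Let $\Lambda$ be diagonal, with $+1$ at the $\lfloor n/2\rfloor$ largest $|a_i|$, with $-1$ at the $\lfloor n/2\rfloor$ smallest, and with 0 elsewhere. By the law of large numbers, $a'\Lambda a$ converges in probability to a positive constant.

Given $a$, the matrix $M$ is a uniformly distributed projection of rank $d$ within $a^\perp$. Since $\operatorname{tr}\Lambda=0$, the Frobenius norm satisfies $\mathbf E\|M\Lambda M\|_F^2=O(d^2/n)\to0$. Also $\max_iM_{ii}=O_p((d+\log n)/n)$. So we may assume that $\|M\Lambda M\|_F\to0$, that $\max_iM_{ii}\le n^{-1/2}$, and that $a'\Lambda a$ is bounded away from zero.

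Put $K=H\Lambda M$. For $t\in\{0,1/2\}$, take independent
$$\epsilon\sim N(0,I+t\Lambda),\qquad \mu\sim N\big(0,\ H(I-t\Lambda)H+\sqrt n\,KK'\big).$$
Since $K=\Lambda M-M\Lambda M$, its $i$-th row has norm at most $2M_{ii}^{1/2}$. So $\operatorname{Var}(\mu_i)\le6$, and both mixtures are carried by $\mathcal P_n$ up to negligible mass.

The covariance matrices of $y$ satisfy
$$\Sigma_0=I+H+\sqrt nKK',\qquad \Sigma_t-\Sigma_0=t(M\Lambda M+K+K').$$
Because $K$ has rank at most $d$, we have $\|\Sigma_0^{-1/2}K\|_F^2\le d/\sqrt n\to0$. Thus $\|\Sigma_0^{-1/2}\Sigma_{1/2}\Sigma_0^{-1/2}-I\|_F\to0$. By Pinsker's inequality, the total variation distance between the two laws of $y$ tends to zero.

But $v=1$ under one mixture and $v=1+a'\Lambda a/2$ under the other. For small $c_1$, the two corresponding events $\{|Z_n-z|\le c_1\}$ are disjoint. One of them therefore has probability at most $1/2+o(1)$ under its own mixture. ∎

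**Proof of Theorem 4.2.** Since $k>m$, we may assume that $\sqrt n\,\tau_n\to\infty$. For $|x|\le m/\sqrt n$, consider the following law. The responses in the small group are iid with values $\pm1$ and mean $-x\sqrt n/m$. Those in the large group are iid Normal, with mean and variance chosen so that their sum divided by $\sqrt n$, denoted $Y$, is $N(x,1)$. Then
$$\theta=0,\qquad v=1+O(1/n),\qquad \hat\theta=Y+O(n^{-1/2}).$$
Clip $U_n$ to the interval $[Y+z-2\tau_n,\,Y+z+2\tau_n]$. This changes its coverage by $o(n^{-j/2})$.

For $b\in\{-1,1\}^m$, put
$$g_b(s)=\mathbf P(U_n\ge0\mid\text{the small group equals }b,\ Y=s-z)-\mathbf 1(s\ge0).$$
By sufficiency, $g_b$ does not depend on $x$. It is bounded by 1 and vanishes for $|s|>2\tau_n$. The probability $p_b(x)$ of the pattern $b$ is a polynomial of degree $m$, and its $i$-th derivative is $O(n^{i/2})$ on our interval.

The coverage error divided by $\varphi(x+z)$ equals
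$$\mathsf m(x)+\sum_bp_b(x)\int g_b(s)\,e^{s(x+z)-s^2/2}ds,\qquad \mathsf m(x)=\frac{\Phi(x+z)-\Phi(z)}{\varphi(x+z)}. \tag{6.12}$$
The $i$-th derivative of each integral is $O(\tau_n^{i+1})$. So the $j$-th derivative of the sum is $O(n^{m/2}\tau_n^{k})=o(1)$.

On the other hand, $\mathsf m(0)=0$ and $\mathsf m'=1+(x+z)\mathsf m$. Since $z>0$, induction gives $\mathsf m^{(i)}(0)>0$ for all $i\ge1$. Hence the $j$-th derivative of (6.12) is bounded below by a positive constant on $|x|\le m/\sqrt n$. Its $j$-th finite difference with step $m/(j\sqrt n)$ is then at least a positive multiple of $n^{-j/2}$. So is its largest absolute value. ∎

**Proof of Theorem 5.2.** The positive statements follow from Proposition 3.1(c), (d) and Theorem 5.1, with $U_n=\sup\{\theta:R_n^*>-z\}$. The negative statement in (a) is Theorem 4.1(b).

For (b), a link at a node of degree one has leverage one. Consider the nodes of degree one whose neighbour lies in the other half. Their expected number is asymptotic to $\frac c2\ell^{1-c}\log\ell$, and the usual second moment calculation shows that the count is concentrated. Let $E$ be the set of their links. Then $s_n=n^{-c+o(1)}$, while $\delta\asymp n^{-1/2}$. Theorem 4.1(a) applies. ∎

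**Proof of Corollary 5.1.** By (6.11) with $q=n^{-c/2}$, there is a fixed set $D$ with $|D|\le n/2$ and $\frac12qX'X\preceq X_D'X_D\preceq2qX'X$. Let $\tilde\mu$ be the least squares prediction of $\mu$ from the observations in $D$. Each $\tilde\mu_i-\mu_i$ is a linear form in the errors, and its squared weights sum to at most $2n^{-c/2}$. By Rosenthal's inequality, $\max_i|\tilde\mu_i-\mu_i|\le1$ except with probability $O(n^{1-cr/4})$.

Condition on the observations in $D$, and use the responses $y_i-\tilde\mu_i$, $i\notin D$. They satisfy (A.2), and their design has leverages at most $2n^{-c}$. So Proposition 3.1(a) and Theorem 5.1 apply to the contrast $\theta-a'\tilde\mu$.

The resulting estimator of $\theta$ is $\hat\theta_1=\hat\theta_{-D}$. Its weight vector $a_1$ satisfies $Ha_1=a$ and $\|a_1\|^2\le(1-2q)^{-1}$. Hence $\|a_1-a\|^2=O(q)$. ∎

**Proof of Corollary 5.2.** It suffices to show that (1.2) selects $\mathcal A$ with probability $1-O(n^{-A})$. Let $X^j$ be the $j$-th of the $p$ columns. By (A.3) and Rosenthal's inequality, the following hold with that probability:
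$$\|\tilde\beta-\beta\|_\infty\le n^{-b'},\qquad \|(X'X)^{-1}X'\epsilon\|_\infty\le n^{-b'},\qquad \max_j|(X^j)'M\epsilon|\le n^{3/4}.$$
Let $s_j=\operatorname{sgn}(\beta_j)|\tilde\beta_j|^{-\gamma}$ for $j\in\mathcal A$. On this event $\lambda_n\|s\|=O(\sqrt n)$.

Consider the vector that equals $\beta_{\mathcal A}+(X'X)^{-1}(X'\epsilon-\lambda_ns/2)$ on $\mathcal A$ and vanishes elsewhere. It has the same signs as $\beta$. Its residual differs from $M\epsilon$ by a vector of norm $O(1)$. So for $j\notin\mathcal A$, the inner product of the residual with $X^j$ is $O(n^{3/4})$, while $\lambda_n|\tilde\beta_j|^{-\gamma}/2\ge n/2$. The Karush–Kuhn–Tucker conditions thus hold, strictly off $\mathcal A$. As $X'X$ is nonsingular, this vector is the unique minimizer of (1.2). ∎

## 7 Conclusion

Higher order accuracy in regression requires neither a small active model, nor small leverages, nor identically distributed errors. Under moment conditions, every polynomial order is attainable once the design survives random deletion at a rate slightly above the largest weight. For Gaussian designs and random networks, this criterion gives the exact exponent at which higher order inference becomes impossible. Accuracy $n^{-A}$ costs a correction of size $n^{-c/A}$, and only the constant $c$ can be improved.

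These results concern what is attainable. The pivot is randomized, the constants are large, and we do not propose the construction as a practical algorithm. Outside the small leverage case it needs a bound on the regression function. We have also not shown that (A.1) is necessary for each individual design.
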